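\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\ar}{\leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}

\title{Specifying Recursive Programs\\ in the Input Language of GRINGO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The completion of a tight {\sc gringo} program describes its stable models by formulas that may involve integer arithmetic, compound terms, a total order, and aggregates. We ask whether the same formulas can describe recursive programs, without auxiliary predicates or fixed point operators. On finite interpretations they can: it is enough to add to the completion one formula of linear size, written using addition, multiplication, and \emph{count}. If terms are ordered as in the ASP-Core-2 standard then neither counting nor finiteness can be given up, even for the definition of reachability. Under that order, an aggregate-free formula can describe the finite stable models of a purely relational program iff order-invariant first-order logic can. A formula with \emph{count} and \emph{sum} can describe all stable models of an equality-free relational program satisfying a safety condition iff pure first-order logic can. Both characterizations are proved by lifting Ehrenfeucht--Fra\"{\i}ss\'e games, with and without counting, from constants to lexicographically ordered terms.
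\end{abstract}

\section{Introduction}

Program completion (Clark 1978) can be used for extracting a specification from an answer set program. Harrison, Lifschitz and Raju (2017) defined it for a large subset of the input language of {\sc gringo}, and showed that it describes exactly the stable models of every tight program. We are interested here in programs that are not tight. Take, for instance, the rules
\begin{equation}\label{reach}
\begin{array}{l}
\{\n{edge}(X,Y)\},\qquad \{\n{start}(X)\},\\
\n{reach}(X)\ar\n{start}(X),\\
\n{reach}(Y)\ar\n{reach}(X)\land\n{edge}(X,Y).
\end{array}
\end{equation}
The choice rules supply an arbitrary input, and the other two rules define the vertices reachable from the start vertices. The completion of~(\ref{reach}) is equivalent to
$$\forall Y(\n{reach}(Y)\lrar\n{start}(Y)\lor\exists X(\n{reach}(X)\land\n{edge}(X,Y))).$$
This formula is too weak, because it is satisfied by $\{\n{edge}(a,a),\n{reach}(a)\}$. Harrison et al.\ suggested that such definitions might be handled by adding the least fixed point operator to their language of formulas.

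Does that language need to be extended at all? Reachability is not expressible in pure first-order logic, but there are three reasons why this fact does not settle the matter. First, the domain of these formulas is fixed and includes the integers, so that the compactness theorem does not apply and finite sets of numbers can be coded. Second, the value of a variable can be a compound term. One term can hold an entire path, and a comparison $X<Y$ can look arbitrarily deep into it. Third, formulas may contain nested aggregates, which turn terms into numbers and distinguish finite sets from infinite ones.

We show that \emph{count} makes it possible to describe the finite stable models of every program (Theorem~\ref{t1}). For the order on terms prescribed by ASP-Core-2 (Calimeri et al.\ 2020), we then determine what the formulas can do for relational programs when aggregates are not allowed (Theorem~\ref{t3}), and for a subclass of these programs when infinite models are taken into account (Theorem~\ref{t4}). Under that order, the answer to the question whether~(\ref{reach}) can be described by a formula is as follows:
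\begin{center}
\begin{tabular}{lcc}
 & finite stable models & all stable models\\ \hline
without aggregates & no & no\\
with \emph{count} and \emph{sum} & yes & no
\end{tabular}
\end{center}
The main step toward the negative answers is a back-and-forth argument for ordered compound terms. It shows also that, in aggregate-free statements about constants and numerals, quantification over compound terms can be eliminated (Theorem~\ref{t2}).

Earlier extensions of completion either restrict recursion or go beyond a single formula in the vocabulary of the program. Local tightness (Fandinno et al.\ 2024) does not cover reachability in graphs with cycles. A program may have infinitely many first-order loop formulas (Lee and Meng 2011). Ordered completion (Asuncion et al.\ 2012), which has been extended to convex aggregates (Asuncion et al.\ 2015) and to arithmetic (Heuer 2025), introduces auxiliary symbols. Theorem~\ref{t1} uses no auxiliary symbols and allows recursion through arbitrary aggregates. Its proof is short, and it combines familiar devices: the second-order definition of a stable model (Ferraris et al.\ 2011), numbering an ordered set by counting, and G\"odel's coding by coprime numbers.

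The negative results take more work. Chen et al.\ (2010) used games to show that some programs cannot be described in pure first-order logic. Collapse theorems of database theory (Benedikt et al.\ 1998; Baldwin and Benedikt 2000) allow built-in relations, but their model-theoretic assumptions exclude the arithmetic of integers. The closest precedent for Theorem~\ref{t2} known to us is due to Kuncak and Rinard (2003), who reduce the theory of terms over a structure to the theory of that structure. Their terms are compared leaf by leaf rather than lexicographically, and their language has no aggregates.

Sections~\ref{sec:review} and~\ref{sec:comp} review programs, formulas, and completion. Finite stable models are described in Section~\ref{sec:ind}, and Section~\ref{sec:ex} gives an example. In Section~\ref{sec:terms} we discuss the order on terms. The two characterizations are stated in Sections~\ref{sec:noagg} and~\ref{sec:inf}. The semantics of programs is reviewed in Appendix~A, and the theorems are proved in Appendix~B.

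\section{Programs and Formulas}\label{sec:review}

The definitions in this section follow Harrison et al.\ (2017). {\sl Terms} are built from numerals, symbolic constants, variables, $\n{inf}$ and $\n{sup}$ by forming expressions $f(\tup t)$, $\n{op}(\tup t)$, and $t_1..t_2$. Here $f$ is a symbolic constant applied to a non-empty tuple, and $\n{op}$ is an {\sl operation name}, which denotes a partial function on integers. We identify numerals with integers. We assume that the set of symbolic constants is countably infinite and that addition and multiplication are among the operations. Any other operations may be present too.

A term is {\sl precomputed} if it contains no variables, operation names, or intervals. Precomputed terms are totally ordered, with $\n{inf}$ first, $\n{sup}$ last, and the integers in their usual order. A ground term $t$ has a finite set $[t]$ of precomputed {\sl values} (Appendix~A).

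An {\sl aggregate name} $\alpha$ denotes a function $\widehat\alpha$ from sets of non-empty tuples of precomputed terms to precomputed terms. The function denoted by $\n{count}$ returns the cardinality of a finite set, and $\n{sup}$ for an infinite set. The function denoted by $\n{sum}$ adds the weights of the tuples, and returns $0$ if infinitely many weights are non-zero. The {\sl weight} of a tuple is its first member if that is a numeral, and $0$ otherwise.

A {\sl rule} has one of the forms
$$p(\tup t)\ar\n{Body},\qquad\{p(\tup t)\}\ar\n{Body},\qquad\ar\n{Body}$$
({\sl basic rule}, {\sl choice rule}, {\sl constraint}). Its body is a conjunction of literals $q(\tup t)$ and $\n{not}\ q(\tup t)$, comparisons $t_1\prec t_2$, and aggregate expressions
\begin{equation}\label{agg}
\alpha\{\tup t:\tup C\}\prec s.
\end{equation}
Here $\prec$ is one of $=,\neq,<,>,\leq,\geq$; $\tup C$ is a conjunction of literals and comparisons; and $s$ is a variable or a precomputed term. A variable is {\sl local} in a rule if it occurs only in left-hand sides of expressions~(\ref{agg}), and {\sl global} otherwise. In this paper, a {\sl program} is a \emph{finite} set of rules.

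An {\sl interpretation} is a set of atoms $p(\tup r)$, where $\tup r$ is a tuple of precomputed terms. The {\sl vocabulary} of a program consists of all such atoms whose predicate symbol $p/n$ occurs in the program.

{\sl Arguments} and {\sl formulas} are defined by mutual recursion.
\begin{itemize}
\item Numerals, symbolic constants, variables, $\n{inf}$ and $\n{sup}$ are arguments. So are $f(\tup{arg})$ and $\alpha\{\tup Z\mid F\}$, where $\tup Z$ is a non-empty tuple of distinct variables and $F$ is a formula.
\item Formulas are built by connectives and quantifiers from $\bot$, $p(\tup{arg})$, $\n{arg}_1\prec\n{arg}_2$, and $\n{arg}\in t$, where $t$ is a term.
\end{itemize}
Variables range over precomputed terms. The formula $r\in t$ is true if $r$ belongs to $[t]$. The argument $\alpha\{\tup Z\mid F\}$ binds $\tup Z$ and denotes $\widehat\alpha(T)$, where $T$ is the set of values of $\tup Z$ satisfying $F$.

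The letters $I$, $K$, $M$, $N$ are {\sl integer variables}, to which total operations can be applied directly. We treat this notation as shorthand: $X\in X..X$ says that $X$ is an integer, and the result of an operation can be named using $\in$.

\section{Completion and Specifications}\label{sec:comp}

The transformation $\phi$ turns conjunctive terms of the body of a rule into formulas:
\begin{itemize}
\item $\phi\,q(\tup t)$ is $\exists\tup Y(\tup Y\in\tup t\land q(\tup Y))$,
\item $\phi(\n{not}\ q(\tup t))$ is $\exists\tup Y(\tup Y\in\tup t\land\neg q(\tup Y))$,
\item $\phi(t_1\prec t_2)$ is $\exists Y_1Y_2(Y_1\in t_1\land Y_2\in t_2\land Y_1\prec Y_2)$,
\item $\phi$ applied to (\ref{agg}) is
$\exists Y(\alpha\{\tup Z\mid\exists\tup X(\tup Z\in\tup t\land\phi\tup C)\}\prec Y\land Y\in s)$.
\end{itemize}
Here $\tup X$ lists the local variables of the rule, the other bound variables are new, and $\phi$ distributes over conjunction. For a basic rule $R$, by $F_R$ we denote the formula $\tup V\in\tup t\land\phi(\n{Body})$, where $\tup V$ are new variables. For a choice rule, $F_R$ has the additional conjunctive term $p(\tup V)$.

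The {\sl completion} of a program $\Gamma$ includes, for each predicate symbol of $\Gamma$, the formula
$$\forall\tup V\Big(p(\tup V)\lrar\bigvee_R\exists\tup U_R\,F_R\Big),$$
where $R$ ranges over the rules with that symbol in the head and $\tup U_R$ lists the global variables of $R$. It includes also the universal closure of $\neg\phi(\n{Body})$ for each constraint. Every stable model of $\Gamma$ satisfies the completion (Harrison et al.\ 2017, Theorem~1).

We say that a closed formula $F$ {\sl specifies} $\Gamma$ if, for every subset $\I$ of the vocabulary of $\Gamma$,
$$\I\text{ satisfies }F\quad\text{iff}\quad\I\text{ is a stable model of }\Gamma.$$
It specifies $\Gamma$ {\sl in the finite} if this equivalence holds for all finite subsets. Note that quantifiers range over all precomputed terms even when $\I$ is finite. In this terminology, Theorem~2 of Harrison et al.\ asserts that a tight program is specified by its completion.

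\section{Induction Formulas}\label{sec:ind}

A finite relation can be numbered by counting. For a predicate symbol $p/n$ with $n>0$, let $\n{rank}_p(\tup V)$ be the argument
$$\n{count}\{\tup Z\mid p(\tup Z)\land\tup Z\preceq\tup V\},$$
where $\tup Z\preceq\tup V$ is the lexicographic comparison $Z_1<V_1\lor(Z_1=V_1\land(\cdots Z_n\leq V_n))$. If $n=0$ then $\n{rank}_p$ is $1$.

Given a program $\Gamma$, choose a new integer variable $N$, and a new integer variable $M_p$ for each predicate symbol of $\Gamma$. By $p^*(\tup V)$ we denote the formula
$$p(\tup V)\land\exists IK(I=\n{rank}_p(\tup V)\land M_p=K\times(I\times N+1)).$$
Thus $M_p$ and $N$ select a part of $p$: its $i$-th tuple is selected if $iN+1$ divides~$M_p$.

The transformation $\phi^*$ is defined as follows:
\begin{itemize}
\item $\phi^*q(\tup t)$ is $\exists\tup Y(\tup Y\in\tup t\land q^*(\tup Y))$;
\item on negative literals and comparisons, $\phi^*$ coincides with $\phi$;
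\item for an aggregate expression $E$ of the form (\ref{agg}), $\phi^*E$ is the conjunction of $\phi E$ and the result of replacing $\phi\tup C$ in $\phi E$ by $\phi^*\tup C$.
\end{itemize}
It distributes over conjunction. Let $F^*_R$ be the result of replacing $\phi(\n{Body})$ in $F_R$ by $\phi^*(\n{Body})$. The {\sl induction formula} of $\Gamma$ is
\begin{equation}\label{ind}
\forall\tup M N\Big(\bigwedge_R\forall\tup V\tup U_R(F^*_R\rar p_R^*(\tup V))\ \rar\ \bigwedge_p\forall\tup V(p(\tup V)\rar p^*(\tup V))\Big).
\end{equation}
Here $\tup M$ lists the variables $M_p$, $R$ ranges over the basic and choice rules of $\Gamma$, and $p_R$ is the predicate symbol in the head of $R$. The size of (\ref{ind}) is linear in the size of the completion.

\begin{theorem}\label{t1}
Every stable model of a program satisfies its induction formula. The conjunction of the completion and the induction formula specifies the program in the finite.
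\end{theorem}

The theorem holds for any order on precomputed terms allowed in Section~\ref{sec:review}, and for programs with any aggregate names. If all stable models of $\Gamma$ are finite then we get a formula specifying $\Gamma$ by adding the conditions $\n{count}\{\tup V\mid p(\tup V)\}\neq\n{sup}$ for its predicate symbols of positive arity.

\section{Example}\label{sec:ex}

In the case of program (\ref{reach}), the parts of the antecedent of (\ref{ind}) contributed by the choice rules say that $\n{edge}^*$ and $\n{start}^*$ coincide with $\n{edge}$ and $\n{start}$. On finite interpretations, the induction formula can be simplified to
$$\begin{array}{l}
\forall M_{\n{reach}}N\,\big(\forall X(\n{start}(X)\rar\n{reach}^*(X))\\
\qquad\qquad\quad\land\ \forall XY(\n{reach}^*(X)\land\n{edge}(X,Y)\rar\n{reach}^*(Y))\\
\qquad\qquad\quad\rar\forall X(\n{reach}(X)\rar\n{reach}^*(X))\big).
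\end{array}$$
The interpretation $\{\n{edge}(a,a),\n{reach}(a)\}$ violates this formula. Indeed, the rank of $a$ is $1$, so that $\n{reach}^*$ is empty when both integer variables have the value~$1$.

\section{Compound Terms}\label{sec:terms}

What formulas can express depends on the order. Section~\ref{sec:review} allows us, for instance, to distribute all precomputed terms other than numerals, $\n{inf}$ and $\n{sup}$ over the gaps between consecutive integers, one term in each gap. Then an aggregate-free formula defines an injection of terms into integers, and paths can be coded by G\"odel's $\beta$-function. Under that order, program~(\ref{reach}) is specified by an aggregate-free formula. The order used in practice is different.

Numerals, symbolic constants, $\n{inf}$ and $\n{sup}$ will be called {\sl simple} terms. The other precomputed terms are {\sl compound}. The {\sl functor} of $f(t_1,\dots,t_n)$ is the pair $f/n$. We say that the order is {\sl standard} if
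\begin{itemize}
\item numerals precede symbolic constants, and symbolic constants precede compound terms;
\item compound terms with different functors are compared according to a fixed total order on functors;
\item compound terms with the same functor are compared by the first arguments in which they differ.
\end{itemize}
A standard order is {\sl alphabetical} if symbolic constants are strings over a finite alphabet of at least two characters, they are ordered as in a dictionary, and there is a constant all of whose extensions are constants. The order of ASP-Core-2 (Calimeri et al.\ 2020), on the terms considered here and with $\n{inf}$ and $\n{sup}$ added, is alphabetical.

An interpretation is {\sl flat} if all arguments of its atoms are simple.

\begin{theorem}\label{t2}
Assume that the order is standard. For every closed aggregate-free formula $F$ there exists a closed aggregate-free formula $G$ without functors such that a flat interpretation satisfies $F$ iff it satisfies $G$ with the quantifiers restricted to simple terms.
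\end{theorem}

The difficulty is that formulas do have some access to deep parts of terms. If $a$ and $b$ are distinct symbolic constants and $L$ is a term of the form
$$f(a,f(a,\dots f(a,f(b,t))\dots)),$$
then the comparison $f(a,L)<L$ expresses that $a<b$, no matter how deep $b$ lies in $L$. The proof shows that repetitions of this kind expose only a bounded number of different constants.

\section{Specifications without Aggregates}\label{sec:noagg}

A program is {\sl relational} if it has no aggregate expressions, all its terms are variables, and its comparisons use only $=$ and $\neq$.

The {\sl active domain} of an interpretation is the set of arguments of its atoms. A finite subset $\I$ of the vocabulary of $\Gamma$, along with a total order on its active domain, is a finite ordered structure in the usual sense (possibly empty). We say that $\Gamma$ is {\sl order-invariantly definable} if there is a first-order sentence in the predicate symbols of $\Gamma$, $=$ and $<$ that is true in such a structure iff $\I$ is a stable model of $\Gamma$, whichever order is chosen.

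\begin{theorem}\label{t3}
Assume that the order is standard. A relational program is specified in the finite by an aggregate-free formula iff it is order-invariantly definable.
\end{theorem}

Program (\ref{reach}) is not order-invariantly definable. Otherwise we could replace $\n{reach}(X)$ in the defining sentence by $X=X$, and $\n{start}(X)$ by $\forall Y(X\leq Y)$, and obtain a first-order sentence expressing the connectivity of finite ordered graphs. By a theorem of Gurevich, there is no such sentence (see Libkin 2004). So, for standard orders, Theorem~\ref{t1} cannot be proved without using aggregates, whatever arithmetic operations are available. It is essential here that symbolic constants are allowed as data; graphs whose vertices are integers can be coded directly.

\section{Infinite Stable Models}\label{sec:inf}

A relational program is {\sl plain} if, in each of its rules,
\begin{itemize}
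\item[(i)] there are no comparisons, and no variable occurs twice in the head;
\item[(ii)] every variable occurring in the body, or in the head of a basic rule, occurs in a positive literal of the body.
\end{itemize}
Condition (i) excludes explicit and implicit uses of equality. Condition (ii) is a form of safety that permits choice rules supplying the input. Program (\ref{reach}) is plain.

A formula is {\sl pure} if its atomic parts other than $\bot$ have the forms $p(\tup X)$ and $X=Y$, where $\tup X$, $X$, $Y$ are variables.

\begin{theorem}\label{t4}
Assume that the order is alphabetical. A plain program is specified by a formula with no aggregate names other than $\n{count}$ and $\n{sum}$ iff it is specified by a pure formula.
\end{theorem}

To pure formulas, the compactness argument does apply. Consider a stable model of (\ref{reach}) in which the graph is an infinite path beginning at the only start vertex. It has a countable elementary extension in which $\n{reach}$ holds for an unreachable vertex. An isomorphic copy of that extension on the set of precomputed terms satisfies the same pure formulas, and it is not stable. Consequently, under an alphabetical order, no formula with $\n{count}$ and $\n{sum}$ specifies~(\ref{reach}).

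It follows also that no such formula expresses ``$L$ is a list and $X$ is its member.'' Otherwise we could quantify over finite sets of terms, and that is enough for defining reachability. Indeed, $Y$ is reachable iff there is a finite set $Z$ such that $Y$ belongs to every subset of $Z$ that contains the start vertices from $Z$ and is closed under the edges within $Z$.

Condition (i) cannot be dropped from Theorem~\ref{t4}. Add to (\ref{reach}) the rules
$$\begin{array}{l}
\n{closed}\ar\n{edge}(X,Y)\land\n{start}(Y),\qquad\ar\n{not}\ \n{closed},\\
\ar\n{edge}(X,Y)\land\n{not}\ \n{reach}(X),\\
\ar\n{start}(X)\land\n{start}(Y)\land X\neq Y,\\
\ar\n{edge}(X,Y)\land\n{edge}(X,Z)\land Y\neq Z.
\end{array}$$
The stable models of the resulting program represent finite cycles with one marked vertex. By Theorem~\ref{t1} it is specified by a formula with $\n{count}$, and by compactness it is not specified by a pure formula.

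\section{Conclusion}

The language that was designed for completing tight programs can describe the finite stable models of all programs. Under the ASP-Core-2 order, it owes this ability to aggregates. Under the same order, arithmetic, compound terms, $\n{count}$ and $\n{sum}$ together do not help to describe all stable models of a plain program. In that sense, reachability does call for an extension of the language.

Several questions remain. First, we do not know whether Theorem~\ref{t4} holds for all standard orders, or how to characterize the relational programs with equality that can be specified using $\n{count}$. Second, our proof of Theorem~\ref{t2} bounds the quantifier rank of $G$ but does not construct that formula. Finally, it remains to be seen whether induction formulas can be useful to automated reasoning tools, which would need lemmas about the coding of subsets.

\appendix

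\section{Semantics of Programs}

This review follows Harrison et al.\ (2017, Appendix~A). If $t$ is simple then $[t]=\{t\}$. The values of $f(t_1,\dots,t_n)$ are the terms $f(r_1,\dots,r_n)$ with $r_i\in[t_i]$. The values of $\n{op}(t_1,\dots,t_n)$ are the results of applying the operation to integers $r_i\in[t_i]$, whenever it is defined. The values of $t_1..t_2$ are the integers $k$ such that $k_1\leq k\leq k_2$ for some integers $k_1\in[t_1]$, $k_2\in[t_2]$. Values of tuples are formed componentwise.

An {\sl instance} of a rule is obtained by substituting precomputed terms for its global variables. The transformation $\tau$ turns instances into infinitary propositional formulas. It turns ground literals $p(\tup t)$ and $\n{not}\ p(\tup t)$ into $\bigvee_{\tup r\in[\tup t]}p(\tup r)$ and $\bigvee_{\tup r\in[\tup t]}\neg p(\tup r)$. A ground comparison becomes $\top$ if it holds between some values of its two sides, and $\bot$ otherwise.

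Consider an expression (\ref{agg}) in an instance. Let $\tup X$ be its variables, and let $A$ be the set of tuples of precomputed terms of the same length as $\tup X$. A set $\Delta\subseteq A$ {\sl justifies} the expression if $\widehat\alpha\big(\bigcup_{\tup r\in\Delta}[\tup t^{\tup X}_{\tup r}]\big)\prec s$, where the indices denote substitution. The expression is transformed into the conjunction of the implications
\begin{equation}\label{tauagg}
\bigwedge_{\tup r\in\Delta}\tau(\tup C^{\tup X}_{\tup r})\rar\bigvee_{\tup r\in A\setminus\Delta}\tau(\tup C^{\tup X}_{\tup r})
\end{equation}
over all $\Delta$ that do not justify it.

An instance of a rule becomes $\tau(\n{Body})\rar H$. The consequent $H$ is $\bigwedge_{\tup r\in[\tup t]}p(\tup r)$ for a basic rule, $\bigwedge_{\tup r\in[\tup t]}(p(\tup r)\lor\neg p(\tup r))$ for a choice rule, and $\bot$ for a constraint. By $\tau\Gamma$ we denote the conjunction of these formulas for all instances of the rules of $\Gamma$.

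The {\sl reduct} $G^\I$ of an infinitary formula (Ferraris 2005; Truszczynski 2012) is defined recursively, with $\neg G$ understood as $G\rar\bot$. The reduct of $\bot$, and of an atom outside $\I$, is $\bot$. Atoms from $\I$ are unchanged. The reduct distributes over conjunctions and disjunctions. The reduct of $G\rar H$ is $G^\I\rar H^\I$ if $\I\models G\rar H$, and $\bot$ otherwise. If $\J\models G^\I$ then $\I\models G$. An interpretation $\I$ is a {\sl stable model} of $\Gamma$ if it satisfies $\tau\Gamma$ and no proper subset of $\I$ satisfies $(\tau\Gamma)^\I$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{t1}}

We use the following fact (Harrison et al.\ 2017, Lemma~3): for a conjunction $\tup C$ of expressions from the body of an instance, $\tau\tup C$ and $\phi\tup C$ are satisfied by the same interpretations. It implies, in particular, that every model of the completion of $\Gamma$ satisfies $\tau\Gamma$.

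\begin{lemma}\label{l:red}
Let $\I$ satisfy $\tau\Gamma$, and let $\J\subseteq\I$. Then $\J\models(\tau\Gamma)^\I$ iff the antecedent of (\ref{ind}) is true when each $p^*(\tup r)$ is read as $p(\tup r)\in\J$ and each remaining atom $p(\tup r)$ is read as $p(\tup r)\in\I$.
\end{lemma}

\begin{proof}
We check first that, for a conjunctive term $C$ of the body of an instance, $\J\models(\tau C)^\I$ iff $\phi^*C$ is true under this reading. If $C$ is a positive literal then both conditions say that $\J\models\tau C$. If it is a negative literal or a comparison then both say that $\I\models\tau C$.

Let $C$ be (\ref{agg}). If $\I\not\models\tau C$ then both conditions are false. Otherwise $\I$ satisfies $\phi C$ and all implications (\ref{tauagg}) in $\tau C$. The reduct of (\ref{tauagg}) is then false in $\J$ iff $\Delta$ is the set
$$\Delta_0=\{\tup r\in A:\J\models\tau(\tup C^{\tup X}_{\tup r})^\I\}.$$
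So $\J\models(\tau C)^\I$ iff $\Delta_0$ justifies $C$. By the cases already considered, $\Delta_0$ is the set of values of $\tup X$ satisfying $\phi^*\tup C$. Hence the second conjunctive term of $\phi^*C$ says exactly that $\Delta_0$ justifies $C$.

Since $\I\models\tau\Gamma$, the reduct of an instance is $\tau(\n{Body})^\I\rar H^\I$. For a basic rule, $\J\models H^\I$ iff $\J$ contains $p(\tup r)$ for all $\tup r\in[\tup t]$. For a choice rule, $\J\models H^\I$ iff $\J$ contains those of these atoms that belong to $\I$. These are the conditions expressed by $F_R^*\rar p_R^*(\tup V)$. For a constraint, $\I\not\models\tau(\n{Body})$, so that $\J$ satisfies the reduct of the instance.
\end{proof}

To prove the theorem, let $\I$ be a stable model. For any values of $\tup M$ and $N$, the formulas $p^*$ define a subset $\J$ of $\I$. If the antecedent of (\ref{ind}) is true then $\J$ satisfies the reduct (Lemma~\ref{l:red}), so that $\J=\I$. Thus $\I$ satisfies (\ref{ind}). We know that it satisfies the completion also.

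Conversely, let $\I$ be a finite subset of the vocabulary satisfying the completion and (\ref{ind}). Then $\I\models\tau\Gamma$. Let $\J\subseteq\I$ satisfy the reduct, and let $k=|\I|$. The atoms of $\I$ with a given predicate symbol have distinct ranks between $1$ and $k$. The numbers $i\cdot k!+1$ for $1\leq i\leq k$ are greater than $1$. They are pairwise coprime, because a prime dividing two of them divides their difference, and hence divides $k!$. Give $N$ the value $k!$, and let $M_p$ be the product of the numbers $i\cdot k!+1$ over the ranks $i$ of the atoms with the predicate symbol $p$ that belong to $\J$. For these values, the formulas $p^*$ define $\J$. By Lemma~\ref{l:red} and (\ref{ind}), $\J=\I$. Hence $\I$ is stable.\qed

\subsection{Positions in Terms}

In the rest of the appendix the order is standard. In this section and the next, all terms in tuples are precomputed.

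{\sl Letters} are simple terms and functors. We order them by placing the functors, in their order, between the symbolic constants and $\n{sup}$. The {\sl word} of a term is the sequence of its letters in prefix notation. The word of a term is never a proper prefix of the word of another term. By induction, two distinct terms are ordered in the same way as the first letters in which their words differ.

The {\sl positions} of a tuple of terms are the nodes of the syntax trees of its members. A position counts as its own ancestor. The {\sl word at} $\mu$ is the word of the subterm rooted at $\mu$. If $\mu$ is an ancestor of $\nu$ then $w(\mu,\nu)$ stands for the part of the word at $\mu$ that precedes $\nu$. Every proper prefix of the word at $\mu$, including the empty one, has this form for exactly one $\nu$.

Fix a finite set $\Phi$ of functors, and an upper bound $r\geq1$ on their arities. A position is {\sl $d$-shallow} if it has at most $d$ proper ancestors, and all of them carry functors from $\Phi$. An $n$-tuple has at most
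$$b(n,d)=n(r+1)^d$$
$d$-shallow positions. Positions $\nu_1$, $\nu_2$ are {\sl $d$-linked} if they have $d$-shallow ancestors $\mu_1$, $\mu_2$ such that
$$w(\mu_1,\nu_1)=w(\mu_2,\nu_2).$$
In other words, they are inspected at the same step when two shallow subterms are compared. The equivalence classes of the transitive closure of this relation are the {\sl $d$-classes} of the tuple. All roots belong to the same $d$-class. A class can be arbitrarily large, as the example in Section~\ref{sec:terms} shows.

\begin{lemma}\label{l:few}
The positions in a $d$-class of an $n$-tuple carry at most $b(n,d)$ different letters.
\end{lemma}

\begin{proof}
Let $W$ be the set of words at $d$-shallow positions. For a proper prefix $u$ of a member of $W$, let $L(u)$ be the set of letters $a$ such that $ua$ is a prefix of a member of $W$. The tree of prefixes has $|W|$ leaves, so that $\sum_u(|L(u)|-1)=|W|-1$. Form a graph on letters by joining the elements of each $L(u)$ in a path. It has at most $|W|-1$ edges, so each of its components has at most $|W|\leq b(n,d)$ vertices. The letters at two $d$-linked positions belong to a common set $L(u)$. Hence the letters of a $d$-class lie in one component.
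\end{proof}

Adding a term $x$ to a tuple may join two classes by a long chain of links through $x$. The next lemma shows that any such connection can be found in the old tuple, at a depth that does not depend on $x$.

\begin{lemma}\label{l:key}
Let $\tup t$ be an $n$-tuple, let $x$ be a term, and let $D=b(n+1,d)$. If two positions of $\tup t$ belong to the same $d$-class of $(\tup t,x)$ then they belong to the same $D$-class of $\tup t$.
\end{lemma}

\begin{proof}
A non-empty proper prefix $u$ of the word of a term consists of a functor, then zero or more words of terms, and then a proper prefix of the word of a term. This decomposition is unique. Denote its last part by $\theta u$. If $\mu$ is a proper ancestor of $\nu$, and $\mu^+$ is its child on the way to $\nu$, then $\theta w(\mu,\nu)=w(\mu^+,\nu)$.

Let $W$ be the set of words at $d$-shallow positions of $(\tup t,x)$, so that $|W|\leq D$. Let $U$ be the set of proper prefixes of members of $W$. Call $u\in U$ {\sl reducible} if it begins with a functor from $\Phi$ and $\theta u\in U$. For $u\in U$, define
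$$\rho(u)=\begin{cases}\rho(\theta u)&\text{if $u$ is reducible,}\\ u&\text{otherwise.}\end{cases}$$
For a position $\nu$ in the tree with the root $\mu_0$, let $\rho(\nu)$ be $\rho(w(\mu_0,\nu))$.

If $\mu$ is a $d$-shallow ancestor of $\nu$ then $w(\mu',\nu)$ is reducible for every proper ancestor $\mu'$ of $\mu$, so that $\rho(\nu)=\rho(w(\mu,\nu))$. It follows that $\rho$ is constant on every $d$-class of $(\tup t,x)$.

We claim that, for every position $\nu$ of $\tup t$, the $D$-class of $\nu$ in $\tup t$ contains a position $\nu^*$ with a $D$-shallow ancestor $\mu^*$ such that $w(\mu^*,\nu^*)=\rho(\nu)$. The lemma will follow, because if $\rho(\nu_1)=\rho(\nu_2)$ then $\nu_1^*$ and $\nu_2^*$ are $D$-linked.

Let $\mu_0,\mu_1,\dots$ be the ancestors of $\nu$, beginning with the root, and let $u_i=w(\mu_i,\nu)$. We prove the claim by induction on the length of $u_0$. Let $k$ be the least number such that $u_k$ is not reducible. Then $u_0,\dots,u_k$ belong to $U$, the positions $\mu_0,\dots,\mu_{k-1}$ carry functors from $\Phi$, and $\rho(\nu)=u_k$.

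\medskip\noindent{\sl Case 1:} $k\leq D$. Take $\nu^*=\nu$ and $\mu^*=\mu_k$.

\medskip\noindent{\sl Case 2:} $k>D$. Two of the $D+1$ words $u_0,\dots,u_D$ are prefixes of the same member of $W$. So, for some $i<j\leq D$, $u_j$ is a proper prefix of $u_i$. Consequently $u_j=w(\mu_i,\nu')$ for a descendant $\nu'$ of $\mu_i$ that precedes $\nu$. Since $\mu_i$ and $\mu_j$ are $D$-shallow, $\nu'$ and $\nu$ are $D$-linked in $\tup t$.

For every $l\leq i$, the word $w(\mu_l,\nu')$ is a prefix of $u_l$, and therefore belongs to $U$. Hence it is reducible when $l<i$, and
$$\rho(\nu')=\rho(w(\mu_i,\nu'))=\rho(u_j)=\rho(\nu).$$
Since $w(\mu_0,\nu')$ is shorter than $u_0$, it remains to apply the induction hypothesis to $\nu'$.
\end{proof}

\subsection{Lifting Back-and-Forth Systems}

A formula is {\sl unnested} if it is built by connectives and quantifiers from $\bot$ and formulas of the forms
\begin{gather}
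p(\tup X),\qquad X=c,\qquad X\in\n{op}(\tup Y),\qquad X\in Y..Z,\label{u1}\\
X=Y,\qquad X<Y,\qquad X=f(\tup Y),\label{u2}\\
X=\alpha\{\tup Z\mid G\},\label{u3}
\end{gather}
where $c$ is simple and $G$ is unnested. Every formula is equivalent to an unnested formula with the same aggregate names. It is enough to introduce variables for subarguments and for values of subterms. For example, $X\in f(t)$ is equivalent to $\exists Y(Y\in t\land X=f(Y))$.

Fix a closed unnested formula $F$, and let $\Phi$ be the set of its functors. Let $S$ be the set of simple terms. For a flat interpretation $\I$, by $S[\I]$ we denote the structure on $S$ whose relations are $<$, the property of being $\n{sup}$, and the relations (\ref{u1}) for the symbols occurring in $F$. Its signature is finite. Partial isomorphisms are understood to respect relations of arity $0$ too.

A {\sl system of length $m$} for flat interpretations $\I$, $\J$ is a sequence $P_0\supseteq\dots\supseteq P_m$ of non-empty sets of finite partial isomorphisms from $S[\I]$ to $S[\J]$, each closed under restrictions, with the following property. For every $j<m$ and every $\pi\in P_{j+1}$, {\sl response functions} $\beta,\gamma:S\to S$ are given such that, for all $a\in S$,
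$$\pi\cup\{(a,\beta(a))\}\in P_j\quad\text{and}\quad\pi\cup\{(\gamma(a),a)\}\in P_j.$$
By the Ehrenfeucht--Fra\"{\i}ss\'e theorem (see Libkin 2004, Chapter~3), such a system exists iff $S[\I]$ and $S[\J]$ satisfy the same first-order sentences of quantifier rank at most $m$. We say then that these structures have the same {\sl $m$-type}. A finite relational signature has finitely many $m$-types, and each is described by a sentence.

A system is a {\sl counting system} if all response functions are injective, and $a=a'$ whenever a pair $(a,a')$ from a member of $P_0$ contains a numeral. This is a variant of the bijective games of Hella (1996).

Fix a system. Two tuples have the {\sl same shape} if they differ only in the simple terms at their leaves; we then identify their positions. We write $\tup t\approx_{d,j}\tup t'$ if $\tup t$ and $\tup t'$ have the same shape and, for every $d$-class $K$ of $\tup t$, the set
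$$\pi_K=\{(a,a'):\text{some leaf in $K$ carries $a$ in $\tup t$ and $a'$ in $\tup t'$}\}$$
belongs to $P_j$. Thus occurrences of one constant in different classes may be renamed differently. This relation is preserved when $d$ or $j$ is decreased.

\begin{lemma}\label{l:cmp}
If $\tup t\approx_{d,j}\tup t'$ then the subterms at any two $d$-shallow positions are related by $<$, $=$, or $>$ in $\tup t'$ in the same way as in $\tup t$. Furthermore, $\tup t$ and $\tup t'$ have the same $d$-classes.
\end{lemma}

\begin{proof}
Let $k$ be the length of the longest common prefix of the two words in $\tup t$. For $i\leq k$, their $i$-th positions are $d$-linked and carry equal letters in $\tup t$. They carry equal letters in $\tup t'$ too, because functors are unchanged and each $\pi_K$ is a function. So if the words are equal in $\tup t$ then they are equal in $\tup t'$.

Otherwise, both words have a $(k+1)$-st position. These two positions are $d$-linked and carry different letters in $\tup t$. Their letters in $\tup t'$ are ordered in the same way, because functors are unchanged and $\pi_K$ preserves $<$ and the property of being $\n{sup}$. This proves the first assertion. It shows also that the longest common prefix has length $k$ in $\tup t'$. Whether two positions are $d$-linked is determined by the shape and by these lengths.
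\end{proof}

Consequently the definition of $\approx_{d,j}$ is symmetric: we can exchange $\tup t$ with $\tup t'$ and $\I$ with $\J$, inverting all partial isomorphisms.

\begin{lemma}\label{l:ext}
Let $\tup t$, $\tup t'$ be $n$-tuples such that $\tup t\approx_{D,j+D}\tup t'$, where $D=b(n+1,d)$. There exists a function $x\mapsto x'$ on precomputed terms such that $(\tup t,x)\approx_{d,j}(\tup t',x')$ for all $x$. For a counting system, this function can be chosen injective.
\end{lemma}

\begin{proof}
We form $x'$ by changing the leaves of $x$, separately in each $d$-class $K$ of $(\tup t,x)$. Let $\pi$ be the set of pairs of letters carried in $\tup t$ and $\tup t'$ by the leaves of $\tup t$ that belong to $K$. By Lemma~\ref{l:key}, these leaves, if there are any, lie in one $D$-class of $\tup t$. Hence $\pi\in P_{j+D}$.

Let $a_1,\dots,a_k$ be the distinct letters at the leaves of $x$ in $K$, in the order of their first occurrences there. By Lemma~\ref{l:few}, $k\leq D$. Applying the response functions $k$ times, extend $\pi$ by pairs $(a_1,a'_1),\dots,(a_k,a'_k)$. The result belongs to $P_{j+D-k}\subseteq P_j$. Replace $a_i$ by $a'_i$ at the leaves of $x$ in $K$. When this is done for all classes, we have $(\tup t,x)\approx_{d,j}(\tup t',x')$.

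Suppose that the response functions are injective. We show how to recover $x$ from $x'$. The two terms have the same shape. By Lemma~\ref{l:cmp}, the classes $K$ are the $d$-classes of $(\tup t',x')$, and each of them determines its $\pi$. Since partial isomorphisms are injective, $a'_1,\dots,a'_k$ are the distinct letters at the leaves of $x'$ in $K$, in the order of their first occurrences. Now $a_1$ is determined by $\pi$ and $a'_1$, then $a_2$ is determined by $\pi\cup\{(a_1,a'_1)\}$ and $a'_2$, and so on.
\end{proof}

\begin{lemma}\label{l:main}
If $F$ has no aggregate names other than $\n{count}$ and $\n{sum}$ then there exists a number $m$ with the following property. Flat interpretations $\I$, $\J$ assign the same truth value to $F$ whenever
\begin{itemize}
\item[(a)] $F$ is aggregate-free and there is a system of length $m$ for $\I$, $\J$, or
\item[(b)] there is a counting system of length $m$ for $\I$, $\J$.
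\end{itemize}
\end{lemma}

\begin{proof}
We prove by induction the following assertion about every subformula $G$ of $F$ and every list $X_1,\dots,X_n$ containing its free variables. There exist $d$ and $j$, independent of $\I$, $\J$ and the system, such that for any system of the appropriate kind and of length at least $j$,
$$\tup t\approx_{d,j}\tup t'\quad\text{implies}\quad(\I\models G(\tup t)\text{ iff }\J\models G(\tup t')).$$
The lemma is the case $G=F$, $n=0$, with $m=j$.

\medskip\noindent{\sl Case 1:} $G$ is one of (\ref{u1}). Take $d=j=0$. Since $\I$ and $\J$ are flat, $G$ is false on both sides unless the values of its variables are simple. If they are simple then we use the fact that $\pi_K$ is a partial isomorphism for the class $K$ containing the roots.

\medskip\noindent{\sl Case 2:} $G$ is one of (\ref{u2}). Take $d=1$, $j=0$, and use Lemma~\ref{l:cmp}. In the case of $X=f(\tup Y)$, the shape determines whether the value of $X$ has the required functor. If it does then its arguments are at $1$-shallow positions.

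\medskip\noindent{\sl Case 3:} $G$ is a propositional combination. Take the maxima of the numbers found for its parts.

\medskip\noindent{\sl Case 4:} $G$ is $\forall X_{n+1}H$ or $\exists X_{n+1}H$. If $d$, $j$ work for $H$ then $D$, $j+D$ work for $G$, where $D=b(n+1,d)$. This follows from Lemma~\ref{l:ext} applied in both directions.

\medskip\noindent{\sl Case 5:} $G$ is $X_i=\alpha\{Z_1,\dots,Z_k\mid H\}$. Take $d$, $j$ for $H$, and increase them $k$ times as in Case~4. If $\tup t$ and $\tup t'$ are related with the increased parameters then $k$ applications of Lemma~\ref{l:ext} give an injection $\tup x\mapsto\tup x'$ on $k$-tuples such that $(\tup t,\tup x)\approx_{d,j}(\tup t',\tup x')$. It maps the set $T=\{\tup x:\I\models H(\tup t,\tup x)\}$ into $T'=\{\tup x':\J\models H(\tup t',\tup x')\}$. It preserves weights, because a counting system pairs a numeral only with itself.

By symmetry, there is also a weight-preserving injection of $T'$ into $T$. So $T$ and $T'$ contain equally many tuples of each weight, and $\widehat\alpha(T)=\widehat\alpha(T')$. This common value is a numeral or $\n{sup}$. Hence it equals $t_i$ iff it equals $t'_i$.
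\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

We can assume that $F$ is unnested. By Lemma~\ref{l:main}(a), there is an $m$ such that the truth value of $F$ in a flat interpretation $\I$ depends only on the $m$-type of $S[\I]$. Take $G$ to be the disjunction of the sentences describing the $m$-types of $S[\I]$ for the flat interpretations $\I$ that satisfy $F$.\qed

\subsection{Proof of Theorem~\ref{t3}}

Given an order-invariant definition of $\Gamma$, restrict its quantifiers to the active domain, which is definable by a pure formula. The result specifies $\Gamma$ in the finite.

For the converse we combine Lemma~\ref{l:main} with Ramsey's theorem, which is used here as in the collapse theorems mentioned in the introduction. Let an unnested aggregate-free formula $F$ specify $\Gamma$ in the finite, and let $m\geq1$ be as in Lemma~\ref{l:main}. Consider finite subsets $\I_1$, $\I_2$ of the vocabulary, with orders on their active domains, such that the corresponding ordered structures $A_1$, $A_2$ have the same $m$-type. It is sufficient to show that $\I_1$ is stable iff $\I_2$ is stable, because then a disjunction of sentences describing $m$-types is an order-invariant definition of $\Gamma$.

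There is an infinite strictly monotone sequence $c_1,c_2,\dots$ of symbolic constants. Suppose that it is increasing. After dropping an initial segment, none of the intervals $[c_i,c_{i+1})$ contains a constant occurring in $F$. By Ramsey's theorem and the pigeonhole principle, we can pass to a subsequence such that
\begin{itemize}
\item all {\sl blocks} $[c_i,c_{i+1})$, as ordered sets with $c_i$ marked by a unary relation, have the same $m$-type;
\item all {\sl tails} $\{s\in S:s\geq c_i\}$, as substructures of $S[\emptyset]$, have the same $m$-type.
\end{itemize}

Since $\Gamma$ is relational, permutations of the set of precomputed terms map its stable models to stable models. So we can assume that the ordered active domain of $\I_e$, for $e=1,2$, is $c_1<\dots<c_{n_e}$. Then $\I_e$ is flat. The structure $S[\I_e]$ consists of the initial part $\{s:s<c_1\}$, followed by $n_e$ blocks, followed by a tail. The arithmetic relations involve only the initial part, and the predicate symbols involve only the marked elements of the blocks.

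The duplicator wins the $m$-round game on $S[\I_1]$ and $S[\I_2]$ as follows. She copies moves in the initial part, and answers moves in the tails by a winning strategy for the tails. Given a move in a block, she submits its marked element to a winning strategy for $A_1$, $A_2$. The answer selects a block on the other side, and she responds there by a winning strategy for this pair of blocks.

If the sequence is decreasing then the construction is mirrored, with blocks $(c_{i+1},c_i]$ and tails $\{s:s\leq c_i\}$. The numerals then lie in the tails, and the arithmetic relations are preserved by the strategy for the tails.

In both cases $S[\I_1]$ and $S[\I_2]$ have the same $m$-type. By Lemma~\ref{l:main}(a), $\I_1$ and $\I_2$ agree on $F$, so that one of them is stable iff the other is.\qed

\subsection{Proof of Theorem~\ref{t4}}

Only one direction needs a proof. Let a plain program $\Gamma$ be specified by an unnested formula $F$ with no aggregate names other than $\n{count}$ and $\n{sum}$, and let $m$ be as in Lemma~\ref{l:main}.

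Choose a symbolic constant $e$ that is longer than all constants in $F$ and all of whose extensions are constants. Let ${\tt o}$ be the least character, and let $Q$ be the set of constants $ew$ such that $w$ is non-empty and does not end in ${\tt o}$. Reading $w$ as the digits of a fraction between $0$ and $1$, we see that $Q$ is densely ordered and has no endpoints. The set
$$B=\{q\,{\tt o}^i:q\in Q,\ i\geq0\}$$
consists of all extensions of $e$ that follow $e,e{\tt o},e{\tt oo},\dots$, so that it is an interval of $S$. It contains no constants occurring in $F$. Its elements are ordered first by $q$ and then by $i$.

Choose a function $h$ from $Q$ onto the set of precomputed terms such that the preimage of every term is dense in $Q$. (Enumerate the pairs formed by a term and an open interval with endpoints in $Q$, and assign to each term in turn an unused point of the interval. Define $h$ on the remaining points arbitrarily.) For any interpretation $\I$, let $\I^h$ be the flat interpretation
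$$\{p(q_1,\dots,q_n):q_1,\dots,q_n\in Q,\ p(h(q_1),\dots,h(q_n))\in\I\}.$$

\begin{lemma}\label{l:blow}
An interpretation $\I$ is a stable model of $\Gamma$ iff $\I^h$ is a stable model of~$\Gamma$.
\end{lemma}

\begin{proof}
Say that an instance of a rule {\sl fires} for $(\I,\J)$ if the atoms of its positive literals belong to $\J$, the atoms of its negative literals do not belong to $\I$, and, in the case of a choice rule, its head atom belongs to $\I$. Let $T_\I(\J)$ be the set of head atoms of the instances that fire. By Lemma~\ref{l:red}, $\I$ is stable iff no instance of a constraint fires for $(\I,\I)$ and $\I$ is the least set closed under $T_\I$, that is, $\I=\bigcup_kT_\I^k(\emptyset)$.

By condition (ii), an instance that fires for $(\I^h,\J^h)$ has the values of all its variables in $Q$. An instance with values in $Q$ fires for $(\I^h,\J^h)$ iff its image under $h$ fires for $(\I,\J)$. Since $h$ is onto, it follows that the condition on constraints holds for $\I$ iff it holds for $\I^h$. It follows also that $T_{\I^h}(\J^h)\subseteq T_\I(\J)^h$.

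For the opposite inclusion, let $\tup q$ be a tuple of elements of $Q$ such that $p(h(\tup q))$ is the head atom of an instance firing for $(\I,\J)$. The variables in the head are distinct, so we can assign to them the values $\tup q$. To the other variables we assign any preimages of their values. The resulting instance fires for $(\I^h,\J^h)$, and its head atom is $p(\tup q)$.

By induction, $T^k_{\I^h}(\emptyset)=T^k_\I(\emptyset)^h$ for all $k$. It remains to note that the map $\J\mapsto\J^h$ is injective and commutes with unions.
\end{proof}

\begin{lemma}\label{l:sys}
If interpretations $\I$, $\J$ satisfy the same closed pure formulas of quantifier rank at most $m$ then there is a counting system of length $m$ for $\I^h$, $\J^h$.
\end{lemma}

\begin{proof}
For $j\leq m$, let $O_j$ be the set of finite strictly increasing partial maps $\tup q\mapsto\tup q'$ on $Q$ such that $h(\tup q)$ in $\I$ and $h(\tup q')$ in $\J$ satisfy the same pure formulas of rank at most $j$. The empty map belongs to $O_m$. For $\sigma\in O_j$, let $\sigma^+$ be the partial map on $S$ that is the identity outside $B$ and sends $q\,{\tt o}^i$ to $\sigma(q)\,{\tt o}^i$ for $q$ in the domain of $\sigma$. By the properties of $B$ listed above, $\sigma^+$ is a partial isomorphism from $S[\I^h]$ to $S[\J^h]$ that fixes all numerals. Let $P_j$ consist of the finite restrictions of the maps $\sigma^+$ for $\sigma\in O_j$.

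Let $\pi$ be a finite restriction of $\sigma^+$, where $\sigma\in O_{j+1}$ is $\tup q\mapsto\tup q'$. For every $a\in Q$ outside the domain of $\sigma$ there is a precomputed term $t$ such that $(h(\tup q),h(a))$ in $\I$ and $(h(\tup q'),t)$ in $\J$ satisfy the same pure formulas of rank at most $j$. The preimage of $t$ is dense, so there are infinitely many $a'\in Q$ such that $\sigma\cup\{(a,a')\}\in O_j$. Since $Q$ is countable, we can choose distinct $a'$ for distinct $a$. Together with $\sigma$, these choices form an injection $a\mapsto a'$ of $Q$ into $Q$.

Extend this injection to $S$ by sending $a\,{\tt o}^i$ to $a'{\tt o}^i$ and fixing everything outside $B$. The result is an injective response function $\beta$ for $\pi$. The function $\gamma$ is obtained symmetrically.
\end{proof}

In this lemma, and below, pure formulas are taken in the finitely many predicate symbols occurring in $\Gamma$ or $F$. To finish the proof of the theorem, let $\I$, $\J$ be subsets of the vocabulary of $\Gamma$ that satisfy the same closed pure formulas of rank at most $m$. By Lemmas~\ref{l:sys} and~\ref{l:main}(b), $\I^h$ and $\J^h$ agree on $F$. Since $F$ specifies $\Gamma$, one of them is stable iff the other is. By Lemma~\ref{l:blow}, the same holds for $\I$ and $\J$. Hence $\Gamma$ is specified by the disjunction of the pure sentences describing the $m$-types of its stable models.\qed

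\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item {\sc Asuncion, V., Chen, Y., Zhang, Y., and Zhou, Y.} 2015. Ordered completion for logic programs with aggregates. {\em Artificial Intelligence 224}, 72--102.

\item {\sc Asuncion, V., Lin, F., Zhang, Y., and Zhou, Y.} 2012. Ordered completion for first-order logic programs on finite structures. {\em Artificial Intelligence 177--179}, 1--24.

\item {\sc Baldwin, J. and Benedikt, M.} 2000. Stability theory, permutations of indiscernibles, and embedded finite models. {\em Transactions of the American Mathematical Society 352}, 4937--4969.

\item {\sc Benedikt, M., Dong, G., Libkin, L., and Wong, L.} 1998. Relational expressive power of constraint query languages. {\em Journal of the ACM 45}, 1--34.

\item {\sc Calimeri, F., Faber, W., Gebser, M., Ianni, G., Kaminski, R., Krennwallner, T., Leone, N., Maratea, M., Ricca, F., and Schaub, T.} 2020. ASP-Core-2 input language format. {\em Theory and Practice of Logic Programming 20}, 294--309.

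\item {\sc Chen, Y., Zhang, Y., and Zhou, Y.} 2010. First-order indefinability of answer set programs on finite structures. In {\em Proceedings of the AAAI Conference on Artificial Intelligence}.

\item {\sc Clark, K.} 1978. Negation as failure. In {\em Logic and Data Bases}, H.~Gallaire and J.~Minker, Eds. Plenum Press, 293--322.

\item {\sc Fandinno, J., Lifschitz, V., and Temple, N.} 2024. Locally tight programs. {\em Theory and Practice of Logic Programming 24}. arXiv:2204.10789.

\item {\sc Ferraris, P.} 2005. Answer sets for propositional theories. In {\em Proceedings of LPNMR}. 119--131.

\item {\sc Ferraris, P., Lee, J., and Lifschitz, V.} 2011. Stable models and circumscription. {\em Artificial Intelligence 175}, 236--263.

\item {\sc Harrison, A., Lifschitz, V., and Raju, D.} 2017. Program completion in the input language of GRINGO. {\em Theory and Practice of Logic Programming 17}, 5--6. arXiv:1707.05848.

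\item {\sc Hella, L.} 1996. Logical hierarchies in PTIME. {\em Information and Computation 129}, 1--19.

\item {\sc Heuer, J.} 2025. Ordered completion for non-locally tight mini-gringo programs. Master's thesis, University of Potsdam. arXiv:2504.14252.

\item {\sc Kuncak, V. and Rinard, M.} 2003. On the theory of structural subtyping. Technical Report MIT-LCS-TR-879. arXiv:cs/0408015.

\item {\sc Lee, J. and Meng, Y.} 2011. First-order stable model semantics and first-order loop formulas. {\em Journal of Artificial Intelligence Research 42}, 125--180.

\item {\sc Libkin, L.} 2004. {\em Elements of Finite Model Theory}. Springer.

\item {\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In {\em Correct Reasoning: Essays on Logic-Based AI in Honor of Vladimir Lifschitz}. Springer, 543--559.

\end{list}
\end{document}
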